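# Robust and programmable density control of robotic swarms by a single static velocity field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the density of a diffusing swarm can be made to depend on an unknown environment when the control velocity depends on position only. The swarm moves in a bounded smooth planar domain, possibly with obstacles. An environment consists of a diffusion coefficient and a continuous external velocity field. We prove that every continuous map from a compact set of environments to probability densities is a uniform $L^2$ limit of equilibrium maps, each generated by one smooth static field. The prescribed response can be approximated in arbitrarily short time if and only if it depends on the diffusion coefficient alone. In that case, the same field also attenuates all time-varying disturbances up to a given bound. Finally, for robots that interact through a continuous kernel that distinguishes probability measures, a static field makes the swarm approximately obey any prescribed continuous relaxation law, in a weak metric and on a slow time scale. No bound is imposed on the control speed, and none is obtained.

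## I. Introduction

The members of a robotic swarm have little memory, limited sensing, and imprecise actuators. Their noise level is seldom known accurately, and they are displaced by currents and by one another. A controller for such robots should be simple to execute and should work when the model used to design it is wrong.

Mean-field models describe a swarm by a probability density that solves an advection-diffusion equation [2]. Density feedback can stabilize a target and attenuate disturbances [3], [4], but it requires the robots to estimate the density. A velocity field that depends only on position needs neither estimation nor communication [1], [5]. Sinigaglia, Manzoni, Braghin, and Berman [1] compute such a field from a static optimal control problem. Their controller is robust to initial conditions and transient perturbations. However, it is designed for a known diffusion coefficient and a known external field, and its equilibrium moves when these change. They list recomputation under parameter changes and the treatment of interacting robots as future work.

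In this paper, we ask what one static field can achieve in all environments at once. We show that, on any compact set of environments, the equilibrium can be made to approximate *any continuous function of the environment* (Theorem 1). The swarm can ignore the environment, sort itself by noise level, or take a formation that encodes an unknown current. This holds although no robot is given these quantities or stores a measurement of them.

We then study transients. Targets that depend only on the diffusion coefficient can be approached arbitrarily quickly under all disturbances up to a given bound (Theorem 2). No other response can be approached arbitrarily quickly. For robots whose continuous interaction field determines their distribution, a static field can emulate density feedback on a slow time scale (Theorem 3).

Several earlier ideas are related to ours. Ensemble control steers a parametrized family of systems with a common input, which is time-dependent [6], [7]. Brownian ratchets produce noise-dependent drifts and separate particles [8], and we use a ratchet in Theorem 2. Strong incompressible flows force solutions toward first integrals [9], accelerate relaxation [10], [11], and suppress other drift terms [12]. The case of Theorem 2 with one common target is an instance of that known mechanism. The realization of jump processes as limits of diffusions has a precedent, for symmetric forms in three dimensions, in [13]. The steady-state expressivity of finite Markov networks is studied in [14], and arbitrary finite-dimensional dynamics are realized in reaction-diffusion equations in [15]. To our knowledge, universality of the response of a planar diffusion, with only a static drift available for design, has not been established before.

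Our construction builds a planar network out of the velocity field. Its vertices are regions filled with small vortices. Its edges are small squares in which a robot feels the environment. Long chains of squares amplify this weak effect, and parallel chains produce arbitrary transition rates without crossing. The resulting fields are large and finely structured, so our results are existence theorems rather than numerical methods.

The paper is organized as follows. Section II formulates the problem and develops the stirring estimate. Section III treats equilibria, and Section IV treats transients and interactions. Section V concludes.

## II. The Robust Density Control Problem

Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with smooth boundary. Each robot follows
$$d\mathbf X=(\mathbf u+\mathbf b)\,dt+\sqrt{2\mu}\,d\mathbf W$$
with normal reflection at $\partial\Omega$. Here $\mathbf u(\mathbf x)$ is the control and $\mathbf b$ is an external field. The density satisfies
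$$\partial_tq=\nabla\cdot\big(\mu\nabla q-(\mathbf u+\mathbf b)q\big),\qquad \big(\mu\nabla q-(\mathbf u+\mathbf b)q\big)\cdot\mathbf n=0\ \text{ on }\partial\Omega. \tag{1}$$
For bounded drifts, weak solutions preserve mass and sign, and the evolution is an $L^1$ contraction. We write $\|\cdot\|_p$ for the $L^p$ norm. The set of probability densities in $L^2(\Omega)$, with the $L^2$ metric, is denoted by $\mathcal D$.

An *environment* is a pair $\theta=(\mu,\mathbf b)\in(0,\infty)\times C(\overline\Omega)^2$, where $\mathbf b$ is measured in the uniform norm. For bounded $\mathbf u$, equation (1) has a unique equilibrium $\bar q_{\mathbf u}(\theta)\in\mathcal D\cap H^1(\Omega)$ [16]. By standard regularity theory, it is continuous and positive on $\overline\Omega$ and depends continuously on $\theta$. It attracts every solution in $\mathcal D$, with Lyapunov function $\int(q-\bar q)^2/\bar q$.

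Given a compact set $\Theta$ of environments and a continuous *response* $Z:\Theta\to\mathcal D$, we seek one field $\mathbf u$ for which $\bar q_{\mathbf u}$ is uniformly close to $Z$.

**Remark 1 (Two obstructions).** Gradient fields do not suffice. If $\mathbf u=-\nabla V$ and $\mathbf b=0$, then $\bar q\propto e^{-V/\mu}$. Approximating the same target $z$ at both $\mu$ and $\mu/2$ therefore forces $z=z^2/\int z^2$. In particular, the problem is generally unsolvable on an interval.

Compactness of $\Theta$ cannot be replaced by boundedness. For fixed $\mathbf u$ and $\mu$, the average of two equilibria $q_1,q_2$ is the equilibrium for the external field $(\mathbf b_1q_1+\mathbf b_2q_2)/(q_1+q_2)$. A response that can be approximated on the whole ball $\|\mathbf b\|_\infty\le1$ must therefore have a range with convex closure.

### A. Analysis and functional setting

A *stirring flux* in an open set is a smooth, compactly supported, divergence-free field $\mathbf J$. Let $\rho(\mathbf x)$ be smooth and positive. If $\mathbf u=\mathbf v+\mathbf J/\rho$ and $q=\rho f$, then (1) becomes
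$$\rho\,\partial_tf+\mathbf J\cdot\nabla f=\nabla\cdot\big(\rho(\mu\nabla f-\mathbf df)\big),\qquad \mathbf d=\mathbf v+\mathbf b-\mu\nabla\log\rho, \tag{2}$$
again with no-flux boundary conditions.

**Proposition 1 (Estimates independent of the stirring).** *Let $f\ge0$ solve (2) with $\int\rho f\le2$, and set $E=\int\rho f^2$. Then*
$$E'+C^{-1}\|f\|_{H^1}^2\le CE,\qquad E(t)\le C\big(1+\min\{E(0),1/t\}\big),$$
*where $C$ depends only on $\Omega$ and on upper bounds for $\mu^{\pm1}$, $\rho^{\pm1}$, and $|\mathbf d|$. In particular, stationary solutions are bounded in $H^1$ independently of $\mathbf J$.*

*Proof.* Test (2) with $f$. The stirring term vanishes, and Young's inequality gives the first estimate. Nash's inequality $\|f\|_2^2\le C\|f\|_1\|f\|_{H^1}$ then gives $E'\le CE-C^{-1}E^2$, which implies the second. ∎

### B. Stirring by small vortices

The next result allows us to make $f$ almost constant on any chosen region.

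**Proposition 2 (Stirring estimate).** *Let $N$ be a bounded connected Lipschitz domain, $\mathcal W$ a compact set of positive functions in $C(\overline N)$, and $\ell,\eta>0$. There is a stirring flux $\mathbf J$ in $N$ such that, for all $\rho\in\mathcal W$ and all $f$ on $(0,\ell)\times N$ for which the right-hand side is finite,*
$$\|f-f_N\|_{L^2_tL^2_x}\le\eta\Big(\|f\|_{L^2_tH^1_x}+\|\rho\,\partial_tf+\mathbf J\cdot\nabla f\|_{L^2_tH^{-1}_x}\Big). \tag{3}$$
*Here $f_N(t)$ is the spatial mean. Time-independent $f$ are included.*

*Proof.* For $r>0$, Vitali's theorem gives finitely many disjoint closed discs $B_k\subset N$, of radii at most $r$, that cover all but measure $r$ of $N$. Let $\mathbf J_0$ rotate each disc about its center, with a radial angular speed that is positive inside and vanishes to infinite order on the boundary.

Let $\Pi$ average over concentric circles in each $B_k$ and act as the identity elsewhere. For $f\in H^1(N)$, we have $\mathbf J_0\cdot\nabla f=0$ if and only if $f=\Pi f$. Wirtinger's inequality gives
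$$\|f-\Pi f\|_2\le r\|\nabla f\|_2.$$

If $f=\Pi f$, then $\int_{B_k}\nabla f=0$ for every $k$. Hence, for every $C^1$ vector field $\boldsymbol\Phi$,
$$\Big|\int_N\nabla f\cdot\boldsymbol\Phi\Big|\le C\sqrt r\,\|\boldsymbol\Phi\|_{C^1}\|\nabla f\|_2.$$
As $r\to0$, all weak $H^1$ limits of such functions are therefore constant. By Rellich's theorem, for sufficiently small $r$,
$$f=\Pi f\quad\Longrightarrow\quad\|f-f_N\|_2\le\tfrac\eta2\|\nabla f\|_2.$$

Fix such an $r$, and suppose that (3) fails for $\mathbf J=n\mathbf J_0$ for every $n$. Choose counterexamples $\rho_n,f_n$ for which the sum in parentheses equals one. Along a subsequence, $\rho_n\to\rho$ and $f_n\rightharpoonup f$ in $L^2_tH^1_x$. Dividing $\rho_n\partial_tf_n+n\mathbf J_0\cdot\nabla f_n$ by $n$ shows that $f=\Pi f$.

Let $\Pi_\rho$ be the $L^2(\rho)$-orthogonal projection onto the range of $\Pi$. This range has an orthonormal basis of functions $\phi\in C_c^\infty(N)$ with $\mathbf J_0\cdot\nabla\phi=0$. For each of them, $\int\rho_nf_n\phi$ is bounded in $H^1(0,\ell)$. Thus each coefficient of $\Pi_\rho f_n$ converges strongly in $L^2(0,\ell)$. Since $\Pi_\rho:H^1\to L^2$ is compact, $\Pi_\rho f_n\to f$ in $L^2_tL^2_x$.

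Also, $\|f_n-\Pi_\rho f_n\|_{L^2_tL^2_x}\le C_{\mathcal W}r$. The left-hand side of (3) therefore has upper limit at most $C_{\mathcal W}r+\eta/2$. This is a contradiction if $r$ was chosen small enough. ∎

## III. Analysis of the Static Problem

We first replace the response by finitely many masses that depend on finitely many features of the environment. We then construct a field that exchanges these masses at the required rates.

### A. Reduction to compartments

For points $\mathbf x_1,\dots,\mathbf x_P\in\Omega$, define
$$\xi(\theta)=\frac1\mu\big(1+b_1(\mathbf x_1),\ \mathbf b(\mathbf x_1),\dots,\mathbf b(\mathbf x_P)\big)\in\mathbb R^{2P+1},$$
where $b_1$ is the first component of $\mathbf b$. This vector determines $\mu$ and the values $\mathbf b(\mathbf x_l)$ continuously. Each coordinate of $\pm\xi$ has the form
$$(\mathbf v_0+\mathbf b(\mathbf x_l))\cdot\mathbf e/\mu \tag{4}$$
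with a constant vector $\mathbf v_0$ and a unit vector $\mathbf e$.

**Proposition 3 (Finite reduction).** *For every $\varepsilon>0$, there are points $\mathbf x_l$, open discs $D_1,\dots,D_m$ with disjoint closures in $\Omega\setminus\{\mathbf x_1,\dots,\mathbf x_P\}$, and a probability vector $p(\theta)$ that is a continuous function of $\xi(\theta)$, such that*
$$\sup_\Theta\Big\|Z(\theta)-\sum_ip_i(\theta)z_i\Big\|_2\le\varepsilon,\qquad z_i=\frac{\mathbf 1_{D_i}}{|D_i|}.$$
*The discs have diameter at most $\varepsilon$ and cover all but measure $\varepsilon^2$ of $\Omega$.*

*Proof.* The pairs $(\theta,\theta')$ with $\|Z(\theta)-Z(\theta')\|_2\ge\varepsilon/2$ form a compact set. Each such pair is separated by $\mu$ or by a point value of $\mathbf b$. Finitely many points therefore ensure that $|\xi(\theta)-\xi(\theta')|\ge\gamma>0$ on this set.

Take a partition of unity $\chi_k$ on $\xi(\Theta)$, subordinate to finitely many balls of radius $\gamma$ centered at points $\xi(\theta_k)$. Then $\sum_k\chi_k(\xi(\theta))Z(\theta_k)$ is within $\varepsilon/2$ of $Z(\theta)$. For a sufficiently fine Vitali packing, each of the finitely many $Z(\theta_k)$ is within $\varepsilon/2$ of a convex combination of the $z_i$. ∎

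Set $D=\bigcup D_i$ and $G=\Omega\setminus\overline D$, which is connected. For $\mathbf v\in C_c^\infty(G)^2$, write
$$\mathcal L=\mu\Delta+(\mathbf v+\mathbf b)\cdot\nabla,\qquad a_G(y,\phi)=\int_G\big(\mu\nabla y-(\mathbf v+\mathbf b)y\big)\cdot\nabla\phi.$$
Let $\boldsymbol\nu$ be the normal on $\partial D$ that points into $G$. If $y\in H^1(G)$, $\phi\in H^2(G)$, and $\partial_{\mathbf n}\phi=0$ on $\partial\Omega$, then
$$-a_G(y,\phi)=\int_Gy\,\mathcal L\phi+\mu\int_{\partial D}y\,\partial_{\boldsymbol\nu}\phi. \tag{5}$$

All boundary problems for $\mathcal L$ in $G$ carry this Neumann condition on $\partial\Omega$ and Dirichlet data on $\partial D$. By the maximum principle and elliptic theory, they are uniquely solvable. Their solutions depend continuously on $\theta$ and satisfy $W^{2,p}$ estimates uniformly on $\Theta$.

Let $h_j$ solve $\mathcal Lh_j=0$ with $h_j=\delta_{ij}$ on $\partial D_i$. Then $0\le h_j\le1$, and we define the *exchange rates*
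$$k_{ij}(\theta)=\mu\int_{\partial D_i}\partial_{\boldsymbol\nu}h_j.$$

### B. Realization of planar networks

A *link* is a closed square $R\subset G$, together with a constant vector $\mathbf v_R$ and two positive weights $g_R^\pm$. Two opposite sides are called its tail and head, and $\mathbf e$ is the unit vector pointing from tail to head.

Let $H_R$ solve $\mu\Delta H_R+(\mathbf v_R+\mathbf b)\cdot\nabla H_R=0$, with value $0$ on the tail, value $1$ on the head, and Neumann conditions on the other sides. Reflection across those sides shows that $H_R\in C^1(R)$. Define
$$\kappa_R^+=\mu\int_{\rm tail}\partial_{\mathbf e}H_R,\qquad \kappa_R^-=\mu\int_{\rm head}\partial_{\mathbf e}H_R.$$

Suppose that $R$ has side $\delta$ and that $(\mathbf v_R+\mathbf b)\cdot\mathbf e/\mu\in[\beta_1,\beta_2]$ on $R$. Let $s$ be the distance from the tail. The functions $(1-e^{-\beta s})/(1-e^{-\beta\delta})$, with $\beta=\beta_1$ and $\beta=\beta_2$, are lower and upper barriers for $H_R$. Comparing derivatives at the two ends gives
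$$\kappa_R^\pm=\mu\,e^{\pm\delta\beta^\pm/2}\,\frac{\delta\beta^\pm/2}{\sinh(\delta\beta^\pm/2)}\quad\text{for some }\beta^\pm\in[\beta_1,\beta_2], \tag{6}$$
with the usual interpretation at zero. These are the Scharfetter–Gummel coefficients [17].

A *network* is a finite connected planar graph without loops, with distinguished terminal vertices $N_1,\dots,N_m$. Its edges are oriented and are assigned pairwise disjoint links. The links may be located anywhere in $G$. Each edge has forward rate $r_R^+=g_R^+\kappa_R^+$ and backward rate $r_R^-=g_R^-\kappa_R^-$. These rates define a Markov generator
$$\mathcal Ah(N)=\sum_{N'}r(N,N')\big(h(N')-h(N)\big).$$
Let $\hat h_j(N_i)=\delta_{ij}$, with $\mathcal A\hat h_j=0$ at all other vertices, and set $\hat k_{ij}=\mathcal A\hat h_j(N_i)$.

**Proposition 4 (Realization of a network).** *For every network, there are fields $\mathbf v_n\in C_c^\infty(G)^2$ whose exchange rates converge to $\hat k_{ij}$ uniformly on $\Theta$.*

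*Proof.* Draw the graph in $\Omega$. Thicken its vertices to Lipschitz domains with disjoint closures, and thicken its edges to disjoint bands. Choose a small disc inside each terminal.

By the disc theorem [18, Ch. 8], two finite families of disjoint, equally oriented, embedded closed discs in a connected surface, with the same number of members, differ by a compactly supported diffeomorphism. Apply this to the small discs and to neighborhoods of the bands. We may then assume that the bands are the prescribed links and that $\overline{D_i}\subset N_i$. Each link meets its two vertices exactly along its tail and head. Let $\mathcal C$ be the closed union of the vertices and links.

Choose the following smooth objects:

- a function $V\ge0$ that vanishes exactly on $\mathcal C$ and is constant near $\partial\Omega$;
- a function $g>0$ that equals $1$ near $\overline D$, $g_R^+$ on the tail of $R$, and $g_R^-$ on its head;
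- a field $\mathbf v_0\in C_c^\infty(G)^2$ that equals $\mathbf v_R$ on each link;
- a sum $\mathbf J_n$ of the fluxes given by Proposition 2, with $\eta=1/n$, in the regions $N\cap G$.

Set
$$\mathbf v_n=\mathbf v_0-n\nabla V+\mathbf J_n/g,\qquad \rho_n=ge^{-nV/\mu},\qquad \mathbf d=\mathbf v_0+\mathbf b-\mu\nabla\log g.$$
The field $\mathbf v_n$ is independent of $\theta$. If $\varphi\in H^1(G)$ has constant trace $\varphi_i$ on each $\partial D_i$, then (5) gives
$$\int_G\rho_n(\mu\nabla\varphi-\mathbf d\varphi)\cdot\nabla h_j-\int_G\varphi\,\mathbf J_n\cdot\nabla h_j=-\sum_i\varphi_ik_{ij}. \tag{7}$$

Take $\varphi=h_j-H$, where $H$ is a fixed smooth function that is constant on each vertex and equals $\delta_{ij}$ on $N_i$. The stirring term and the right-hand side vanish. Since $0\le h_j\le1$, we obtain $\int\rho_n|\nabla h_j|^2\le C$. Equation (7) also bounds $\mathbf J_n\cdot\nabla h_j$ in $H^{-1}(N\cap G)$ for each vertex $N$.

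Now let $n\to\infty$ along any sequence $\theta_n\to\theta$. A subsequence of $h_j$ converges weakly in $H^1$ on each link and each region $N\cap G$, with matching traces. By Proposition 2, the limit $h$ is constant on each vertex. It equals $\delta_{ij}$ on $N_i$.

In (7), take $\varphi$ smooth and constant on each vertex. The stirring term is zero. The integral over $G\setminus\mathcal C$ is bounded by $C(\int_{G\setminus\mathcal C}\rho_n)^{1/2}$, which tends to zero. The integrals over the vertices tend to zero because $\nabla h_j\rightharpoonup0$ there. Hence
$$\sum_Ra_R(g\varphi,h)=-\lim_n\sum_i\varphi_ik_{ij}, \tag{8}$$
where $a_R$ is the form on $R$ with drift $\mathbf v_R+\mathbf b$.

Test functions that vanish on all vertices show that $h$ solves the mixed boundary problem on each link. Thus
$$h=h({\rm tail})+\big(h({\rm head})-h({\rm tail})\big)H_R\quad\text{on }R.$$
If $\varphi$ equals one on a vertex $N$ and zero on the others, integration by parts identifies the left-hand side of (8) with $-\mathcal Ah(N)$. The nonterminal vertices give $h=\hat h_j$. The terminals then give $k_{ij}(\theta_n)\to\hat k_{ij}(\theta)$. Since $\theta_n\to\theta$ was arbitrary and $\Theta$ is compact, the convergence is uniform. ∎

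### C. Synthesis of the rates

**Proposition 5 (Prescribed exchange rates).** *Let $p$ be as in Proposition 3. For every $\eta_0>0$, there is $\mathbf v\in C_c^\infty(G)^2$ such that*
$$|k_{ij}(\theta)-p_j(\theta)+\delta_{ij}|\le\eta_0\quad\text{for all }i,j\text{ and all }\theta\in\Theta. \tag{9}$$

*Proof.* Consider a chain of $L$ links with rates $r_l^\pm$. If $\mathcal Ah=0$ at its interior vertices, the increments $d_l$ of $h$ satisfy $r_{l+1}^+d_{l+1}=r_l^-d_l$. The chain therefore acts as a single edge with rates $\alpha^\pm$, where
$$\frac1{\alpha^+}=\sum_{l=1}^L\frac1{r_l^+}\prod_{i<l}\frac{r_i^-}{r_i^+},\qquad \alpha^-=\alpha^+\prod_{i\le L}\frac{r_i^-}{r_i^+}. \tag{10}$$
The weight $g_L^-$ does not occur in $\alpha^+$. Choosing it last makes $\alpha^-$ uniformly as small as we wish.

We claim that $\mu/\alpha^+$ can approximate any finite sum
$$S(\xi)=\sum_kC_ke^{-\lambda_k\cdot\xi},\qquad C_k>0, \tag{11}$$
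with distinct $\lambda_k\in\mathbb R^{2P+1}$. Choose a nearest-neighbor path $0=\lambda^{(0)},\dots,\lambda^{(L)}$ in $\delta\mathbb Z^{2P+1}$, with $L=O(1/\delta)$, that passes within $O(\delta)$ of each $\lambda_k$ before its last step.

The quantity $(\lambda^{(l)}-\lambda^{(l-1)})\cdot\xi/\delta$ has the form (4). Use the corresponding vector and direction for the $l$th link, give it side $\delta$, and place it near the corresponding point. There are $O(1/\delta)$ squares, so they fit disjointly within distance $O(\sqrt\delta)$ of these points. The same is true for any fixed number of chains.

The fields $\mathbf b$ in $\Theta$ are equicontinuous. Thus (6) gives, uniformly in $l$ and $\theta$,
$$\kappa_l^\pm=\mu\exp\Big(\pm\tfrac12(\lambda^{(l)}-\lambda^{(l-1)})\cdot\xi+o(\delta)\Big).$$
Set $g_l^+=1/\gamma_l$ for all $l$, and $g_l^-=1/\gamma_l$ for $l<L$. Then (10) becomes
$$\frac\mu{\alpha^+}=(1+o(1))\sum_{l=1}^L\gamma_le^{-\lambda^{(l-1)}\cdot\xi}.$$
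Take $\gamma_l=C_k$ at one visit near each $\lambda_k$, and $\gamma_l=\delta^2$ otherwise. Letting $\delta\to0$ proves the claim.

Rates of parallel chains add. Moreover, finite sums of reciprocals of functions (11) approximate every nonnegative continuous function on $\xi(\Theta)$. To see this, extend the function to a nonnegative, continuous, compactly supported one. Convolve it with the approximate identity
$$\prod_{k=1}^{2P+1}\frac{\Lambda}{\pi\cosh(\Lambda\xi_k)},\qquad\Lambda\to\infty,$$
and replace the convolution by a Riemann sum. The reciprocal of each nonzero term has the form (11). Since $\mu$ is a continuous function of $\xi$, a bundle of parallel chains can approximate any nonnegative continuous function of $\xi$ as its forward rate, with negligible backward rate.

Finally, introduce a central vertex $N_0$. Connect each $N_i$ to $N_0$ by a bundle with forward rate close to $1$. Connect $N_0$ to each $N_j$ by a bundle with forward rate close to $p_j$. This graph is a subdivided star with multiple edges, so it is planar. We have $\hat h_j(N_0)\approx p_j$, and hence $\hat k_{ij}\approx p_j-\delta_{ij}$, with arbitrarily small uniform errors. Proposition 4 completes the proof. ∎

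### D. Assignment of the equilibrium

It remains to place almost all of the mass in the discs. For small $\sigma>0$, choose smooth positive weights $w=w_\sigma$, bounded above uniformly in $\sigma$, such that
$$w=\sigma\ \text{ on }G,\qquad\int_{D_i}w=1,\qquad w\mathbf 1_{D_i}\to z_i\ \text{ in }L^2\ \text{ as }\sigma\to0.$$
Our control is
$$\mathbf u=\mathbf v+\mathbf J/w, \tag{12}$$
where $\mathbf v$ satisfies (9) and $\mathbf J$ is a sum of stirring fluxes in the discs $D_i$. The choices are made in this order: the discs, $\mathbf v$, $\sigma$, and $\mathbf J$.

**Theorem 1 (Universal equilibrium response).** *Let $\Theta\subset(0,\infty)\times C(\overline\Omega)^2$ be compact, and let $Z:\Theta\to\mathcal D$ be continuous. For every $\varepsilon>0$, there is $\mathbf u\in C_c^\infty(\Omega)^2$ such that*
$$\sup_{\theta\in\Theta}\|\bar q_{\mathbf u}(\theta)-Z(\theta)\|_2\le\varepsilon.$$

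*Proof.* Use (12) and write $\bar q_{\mathbf u}=wf$. Fix $\sigma$, and let the parameter $\eta$ in Proposition 2 tend to zero along any convergent sequence of environments. By Propositions 1 and 2, a subsequence converges weakly in $H^1$ and strongly in $L^2$. Its limit, still called $f$, equals a constant $c_i\ge0$ on each $D_i$, and
$$\sum_ic_i+\sigma\int_Gf=1.$$
The equilibrium equation gives $a_G(f,\phi)=0$ for every $\phi\in H^1(\Omega)$ that is constant on each disc.

First take $\phi$ with $\mathcal L\phi=-f$ in $G$ and $\phi=0$ on $D$. Equation (5) and the $H^2$ estimate give $\|f\|_{L^2(G)}\le C$, independently of $\sigma$ and $\theta$. Therefore $\|wf\|_{L^2(G)}=O(\sigma)$ and $\sum c_i=1-O(\sigma)$.

Next take $\phi=h_j$. This gives $\sum_ic_ik_{ij}=0$, so (9) implies $|c_j-p_j|\le\eta_0+O(\sigma)$. Consequently,
$$\|wf-Z(\theta)\|_2\le\varepsilon+\eta_0\sum_j\|z_j\|_2+o(1)\qquad(\sigma\to0),$$
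uniformly in $\theta$. Choose $\eta_0$, and then $\sigma$, so that this is at most $2\varepsilon$. By compactness of $\Theta$, a sufficiently small $\eta$ gives error at most $3\varepsilon$ in all environments. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## IV. Analysis of the Dynamic Problem

Theorem 1 gives no bound on the settling time. We now determine which responses can be made arbitrarily fast. We then allow the swarm to generate its own external field.

### A. Fast convergence under persistent disturbances

**Theorem 2 (Fast and robust assignment).** *Let $I\subset(0,\infty)$ be compact, and let $\mu\mapsto z_\mu\in\mathcal D$ be continuous on $I$. For all $B,T,\varepsilon>0$, there is $\mathbf u\in C^\infty(\overline\Omega)^2$ such that*
$$\|q(t)-z_\mu\|_2\le\varepsilon\qquad\text{for all }t\ge T.$$
*This holds for every $\mu\in I$, every $q_0\in\mathcal D$, and every measurable $\mathbf b(\mathbf x,t)$ with $|\mathbf b|\le B$.*

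*Proof.* By approximation, we may assume that the $z_\mu$ are smooth, positive, and continuous in $\mu$ in the $C^1$ norm. Set
$$B'=2\big(B+1+\max_{\mu\in I}\|\mu\nabla\log z_\mu\|_\infty\big).$$

*Step 1: A control that depends on $\mu$.* Consider (2) with $\rho=z_\mu$, $|\mathbf d|\le B'$, $f\ge0$, and $\int z_\mu f=1$. Let $\mathcal V=\int z_\mu(f-1)^2=E-1$, and fix $t\ge T/4$. On $[t-T/8,t]$, Proposition 1 gives $\mathcal V'\le C$ and bounds $f$ in $L^2_tH^1_x$, independently of $\mathbf J$.

Proposition 2, with $N=\Omega$, makes the integral of $\mathcal V$ over this interval arbitrarily small. Together with $\mathcal V'\le C$, this provides one flux $\mathbf J$ for which
$$\mathcal V(t)\le\varepsilon^2\qquad(t\ge T/4,\ \mu\in I). \tag{13}$$
The corresponding control $\mathbf J/z_\mu$ still depends on $\mu$.

*Step 2: A common ratchet.* Let $\langle\cdot\rangle$ denote the average over a period, and set
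$$V(y)=\gamma\cos y,\qquad \omega_\mu=\frac{e^{-V/\mu}}{\langle e^{-V/\mu}\rangle},\qquad \varkappa_\mu=\langle1/\omega_\mu\rangle^{-1}.$$
Choose $\gamma>0$ so small that $|\omega_\mu(y)\omega_\mu(y')-1|\le\varepsilon$ and $\varkappa_\mu\ge1/2$.

The functions $\mu\mapsto\langle H\omega_\mu\rangle$, with $H$ smooth and periodic, are dense in $C(I)$. Indeed, a measure that annihilates them also annihilates $e^{-s/\mu}/\langle e^{-V/\mu}\rangle$ for $|s|\le\gamma$. Differentiating at $s=0$ and applying Weierstrass' theorem shows that the measure is zero.

We can therefore choose smooth functions $H_i(\mathbf x,y)$, periodic in $y$, with
$$\big|\langle H_i(\mathbf x,\cdot)\omega_\mu\rangle-J_i(\mathbf x)/z_\mu(\mathbf x)\big|\le1\qquad(i=1,2).$$
Define the $\mu$-independent fields
$$\mathbf H_n=\big(H_1(\mathbf x,nx_2),H_2(\mathbf x,nx_1)\big),\qquad \mathbf u_n=\mathbf H_n-\nabla\big(V(nx_1)+V(nx_2)\big).$$

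*Step 3: Homogenization.* Take any sequence $\mu_n\to\mu$, with any admissible disturbances $\mathbf b_n$ and initial data. Write
$$q_n=\rho_nf_n,\qquad\rho_n=z_{\mu_n}\,\omega_{\mu_n}(nx_1)\,\omega_{\mu_n}(nx_2).$$
Then $f_n$ solves (2) with no stirring term and with the uniformly bounded drift $\mathbf H_n+\mathbf b_n-\mu_n\nabla\log z_{\mu_n}$.

Proposition 1 bounds $f_n$ in $L^2_tH^1_x$, locally in $t>0$. For smooth $\phi$, the functions $\int\rho_nf_n\phi$ are locally bounded in $H^1_t$, and $\rho_n\phi\to z_\mu\phi$ in $(H^1)^*$. As in Proposition 2, a subsequence of $f_n$ converges strongly in $L^2_tL^2_x$, locally in $t>0$, to some $f$.

Let $\chi_n$ be the mean-zero periodic solution of $1+\chi_n'=\varkappa_{\mu_n}/\omega_{\mu_n}$. Use the test functions
$$\phi_n=\phi+\frac1n\sum_i\chi_n(nx_i)\,\partial_i\phi.$$
They satisfy
$$\rho_n\partial_1\phi_n=\varkappa_\mu z_\mu\,\omega_\mu(nx_2)\,\partial_1\phi+o(1)$$
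uniformly. Furthermore,
$$\omega_\mu(nx_2)\,\partial_1f_n=\partial_1\big(\omega_\mu(nx_2)f_n\big)\rightharpoonup\partial_1f\quad\text{in }L^2.$$
The same statements hold with the coordinates exchanged. In the drift terms, we use the strong convergence of $f_n$ and weak-* limits of the coefficients. We obtain the no-flux equation
$$\varkappa_\mu^{-1}z_\mu\,\partial_tf+\mathbf J\cdot\nabla f=\nabla\cdot\big(z_\mu(\mu\nabla f-\mathbf df)\big),\qquad|\mathbf d|\le B'.$$
After rescaling time, (13) applies to $f$ for $t\ge T/2$.

On $[T/2,T]$, Proposition 1 and conservation of mass bound the derivative of $\int\rho_n(f_n-1)^2$ from above, uniformly in $n$. Along a further subsequence, $f_n(t)\to f(t)$ in $L^2$ for almost every $t$. Letting such times increase to $T$ gives
$$\limsup_n\int\rho_n(f_n(T)-1)^2\le\varepsilon^2.$$
Hence $\limsup\|q_n(T)-z_{\mu_n}\|_2\le C\varepsilon$, where $C$ depends only on the family $z_\mu$. The sequences were arbitrary, so one sufficiently large $n$ works uniformly. Time translation gives the estimate for all $t\ge T$, and we rename $\varepsilon$. ∎

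The disturbance in Theorem 2 may depend on the density and its history. The theorem therefore covers every mean-field interaction bounded by $B$, including interactions between robots with different noise levels.

**Corollary 1 (Selection by a scalar gain).** *Fix $\mu,B,T,\varepsilon>0$ and a compact set $\mathcal Z\subset\mathcal D$. There is one smooth field $\mathbf u$ with the following property. For each $z\in\mathcal Z$, some constant gain $\gamma\in[1,2]$ makes the control $\gamma\mathbf u$ achieve $\|q(t)-z\|_2\le\varepsilon$ for all $t\ge T$, all $q_0\in\mathcal D$, and all $|\mathbf b|\le B$.*

*Proof.* Rescaling time converts $(\gamma\mathbf u,\mu,\mathbf b)$ into $(\mathbf u,\mu/\gamma,\mathbf b/\gamma)$. Apply Theorem 2 on $[\mu/2,\mu]$, with accuracy $\varepsilon/2$, to a polygonal path through a finite $\varepsilon/2$-net of $\mathcal Z$. ∎

**Corollary 2 (Characterization of fast responses).** *For $\Theta$ and $Z$ as in Theorem 1, the following are equivalent:*

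1. *For all $T,\varepsilon>0$, some smooth static field achieves $\|q(T)-Z(\theta)\|_2\le\varepsilon$ for all $\theta\in\Theta$ and $q_0\in\mathcal D$.*
2. *$Z(\mu,\mathbf b)$ depends only on $\mu$.*

*Proof.* Theorem 2 shows that the second statement implies the first. For the converse, we use the standard relative entropy estimate; compare [19]. Let $q,q'$ start from the uniform density, with the same $\mathbf u,\mu$ and with external fields $\mathbf b,\mathbf b'$. Set $\psi=\log(q/q')$. Then
$$\frac d{dt}\int q\psi=-\mu\int q|\nabla\psi|^2+\int q(\mathbf b-\mathbf b')\cdot\nabla\psi\le\frac{\|\mathbf b-\mathbf b'\|_\infty^2}{4\mu}.$$
Pinsker's inequality gives, for every control,
$$\|q(T)-q'(T)\|_1\le\|\mathbf b-\mathbf b'\|_\infty\sqrt{T/(2\mu)}.$$
Letting $T,\varepsilon\to0$ yields $Z(\mu,\mathbf b)=Z(\mu,\mathbf b')$. ∎

### B. Interacting swarms

Let $\mathcal P$ be the compact space of probability measures on $\overline\Omega$, metrized by the bounded Lipschitz norm
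$$\|\pi\|_*=\sup\Big\{\int\phi\,d\pi:\ \|\phi\|_\infty\le1,\ \operatorname{Lip}\phi\le1\Big\}.$$
For a kernel $\mathbf K\in C(\overline\Omega\times\overline\Omega)^2$, write $\mathbf K\pi=\int\mathbf K(\cdot,\mathbf y)\,d\pi(\mathbf y)$. We consider (1) with $\mathbf b=\mathbf Kq(t)$.

We say that $\mathbf K$ *distinguishes measures* if it is injective on $\mathcal P$. One example is the repulsion $\gamma(\mathbf x-\mathbf y)e^{-|\mathbf x-\mathbf y|^2}$, for any $\gamma>0$. Indeed, $\mathbf K\pi=\mathbf K\pi'$ forces the analytic function $e^{-|\cdot|^2}*(\pi-\pi')$ to be constant. It vanishes at infinity, so it is zero, and Fourier transformation gives $\pi=\pi'$.

The next theorem says that the swarm can be made to obey $\partial_sq=F(q)-q$, in integral form, up to a small error for all time.

**Theorem 3 (Emulation of density feedback).** *Fix $\mu>0$ and a continuous kernel $\mathbf K$. Let $F:\mathcal P\to\mathcal P$ be continuous and depend on $\pi$ only through $\mathbf K\pi$. The last condition is automatic if $\mathbf K$ distinguishes measures. For all $M,\varepsilon>0$, there are $\mathbf u\in C_c^\infty(\Omega)^2$ and $\tau>0$ such that every solution with $q_0\in\mathcal D$ and $\|q_0\|_2\le M$ satisfies*
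$$\Big\|q(\tau s)-e^{-s}q_0-\int_0^se^{r-s}F(q(\tau r))\,dr\Big\|_*\le\varepsilon\qquad\text{for all }s\ge0. \tag{14}$$

*Proof.* The set $\Theta=\{\mu\}\times\mathbf K\mathcal P$ is compact, and $F$ factors continuously through it. Smoothing the values of $F$ with a fine partition of unity gives a continuous $Z:\Theta\to\mathcal D$ with $\|Z(\mu,\mathbf K\pi)-F(\pi)\|_*\le\varepsilon$.

Apply Propositions 3 and 5 with $\eta_0=\varepsilon/m$. Use the control (12), and set $\tau=1/\sigma$. Below, $C$ may depend on $\mathbf v$ but not on $\sigma$ or $\mathbf J$. Terms $o(1)$ tend to zero with $\sigma$, uniformly in time and in the solution.

*Step 1: Choice of the stirring.* Consider all nonnegative solutions $q=wf$ of the linear equation (1) with $\mathbf b(t)\in\mathbf K\mathcal P$, mass at most $2$, and initial $L^2$ norm at most $M+\|w\|_2$. With $\mathbf d$ as in (2), set $c_i=\int_{D_i}q$, $Q=\int_Gq$, and
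$$\mathcal E=\sum_i\Big(\|f-c_i\|_{L^2(D_i)}+\|f-c_i\|_{L^1(\partial D_i)}+\Big|\int_{D_i}wf\,\mathbf d\cdot\nabla f\Big|\Big).$$
For each fixed $\sigma$, we can choose $\mathbf J$ so that all these solutions satisfy
$$\int_t^{t+1}\mathcal E\le\sigma\qquad(t\ge0). \tag{15}$$
Indeed, Proposition 1 bounds $f$ in $L^2(t,t+1;H^1)$, and Proposition 2 makes the first term arbitrarily small. The second follows from the trace inequality $\|y\|_{L^2(\partial D_i)}^2\le C\|y\|_2\|y\|_{H^1}$.

For the third term, write $f=(f-c_i)+c_i$. The fields $w\mathbf d$ are bounded and range over a compact subset of $L^2(D_i)^2$. Approximating them by finitely many test fields gives, for every $\gamma>0$,
$$\Big|\int_{D_i}w\mathbf d\cdot\nabla f\Big|\le\gamma\|\nabla f\|_2+C_{\gamma,\sigma}\|f-c_i\|_{L^2(D_i)}.$$
This proves (15).

*Step 2: Mass outside the discs.* Let $\phi\in H^1(\Omega)$ be constant on each disc and satisfy the hypotheses of (5) in $G$. Then
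$$\frac d{dt}\int q\phi=\int_Gq\,\mathcal L\phi+\sigma\mu\int_{\partial D}f\,\partial_{\boldsymbol\nu}\phi. \tag{16}$$
Solve $-\Delta\psi=1$ in $G$, with $\psi=0$ on $D$ and Neumann data zero on $\partial\Omega$. We have
$$\mathcal L(1-e^{-\lambda\psi})\le\lambda e^{-\lambda\psi}\big(-\mu-\mu\lambda|\nabla\psi|^2+C|\nabla\psi|\big).$$
For large $\lambda$, a multiple $\phi_0\ge0$ of $1-e^{-\lambda\psi}$ therefore satisfies $\mathcal L\phi_0\le-1$ throughout $\Theta$.

By (16), $W=\int q\phi_0$ satisfies $W\le CQ$ and $W'\le-Q+C\sigma(1+\mathcal E)$. Thus $W(t)\le W(0)e^{-t/C}+C\sigma$. Put $t_\sigma=\sigma^{-1/2}$. Integration gives
$$\int_{t_1}^{t_2}Q\le C\sigma(1+t_2-t_1)\qquad(t_2\ge t_1\ge t_\sigma-1). \tag{17}$$
If the initial density vanishes on $G$, then (17) holds for all $t_1\ge0$.

*Step 3: Shape of the density.* Return to the interacting solution, and regard its field $\mathbf b(t)$ as given. We claim that
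$$\Big\|q(t)-\sum_ic_i(t)z_i\Big\|_1=o(1)\qquad(t\ge t_\sigma). \tag{18}$$
Fix cutoffs $\phi_i\in C_c^\infty(\Omega;[0,1])$, $1\le i\le m$, equal to one near $\overline{D_i}$, with disjoint supports of diameter at most $2\varepsilon$. By (15) and (17), some $t'\in(t-1,t)$ has $Q(t')+\mathcal E(t')\le C\sigma$. For $\phi=\sum c_i(t')\phi_i$, it follows that $\|q(t')-w\phi\|_1\le C\sigma$.

Let $w\tilde f$ solve the same linear equation from $w\phi$ at time $t'$. Test (2) with $\tilde f-\phi$. The stirring term vanishes. The contribution of $D$ is at most the quantity $\tilde{\mathcal E}$ associated with $\tilde f$. On $G$, we have $w=\sigma$ and $|\mathbf d|\le C$. Hence
$$\frac d{dt}\int w(\tilde f-\phi)^2\le C\int w(\tilde f-\phi)^2+C\sigma+2\tilde{\mathcal E}.$$
By (15) and Gronwall's inequality, $\|w\tilde f(t)-w\phi\|_1\le C\sqrt\sigma$. The $L^1$ contraction now shows that $q(t)$ is within $o(1)$ of $\sum c_i(t')z_i$, which implies (18).

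*Step 4: Evolution of the masses.* Let $t_2\ge t_1\ge t_\sigma$ with $\Delta=\sigma(t_2-t_1)\le1$. In (16), use the function $h_j$ for the environment $\theta(t_1)$. At time $t$, it satisfies $\mathcal Lh_j=(\mathbf b(t)-\mathbf b(t_1))\cdot\nabla h_j$. By (18), $\int qh_j=c_j+o(1)$.

Equations (15)–(17) first give $|c_j(t_2)-c_j(t_1)|\le C\Delta+o(1)$. By (18), it follows that $\|\mathbf b(t_2)-\mathbf b(t_1)\|_\infty\le C\Delta+o(1)$. Substituting this bound back into (16) yields
$$c_j(t_2)-c_j(t_1)=\sigma\int_{t_1}^{t_2}\sum_ic_i(t)\,k_{ij}(\theta(t_1))\,dt+O(\Delta^2)+o(1).$$

Pass to the slow time $s=\sigma t$. Sum over a fixed fine partition, use the uniform continuity of $k$ and (9), and then take $\sigma$ small. We obtain
$$\Big|c_j(s_2)-c_j(s_1)-\int_{s_1}^{s_2}\big(p_j(\theta(r))-c_j(r)\big)\,dr\Big|\le2\eta_0$$
whenever $s_0:=\sqrt\sigma\le s_1\le s_2\le s_1+1$. Integrate this error by parts against $e^{r-s}$. For all $s\ge s_0$, this gives
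$$\Big|c_j(s)-e^{s_0-s}c_j(s_0)-\int_{s_0}^se^{r-s}p_j(\theta(r))\,dr\Big|\le6\eta_0. \tag{19}$$

*Step 5: The initial layer.* Let $q'\le q$ solve the linear equation from $q_0\mathbf 1_D$. Equations (16) and (17) give
$$\int q'(t)\phi_i=c_i(0)+o(1)\qquad(0\le t\le t_\sigma).$$
Thus both $q(t)$ and $q_0$ place mass at least $c_i(0)-o(1)$ in the support of $\phi_i$. Since $\sum c_i(0)\ge1-M|G|^{1/2}\ge1-M\varepsilon$, we obtain
$$\|q(t)-q_0\|_*\le2(1+M)\varepsilon+o(1)\qquad(0\le t\le t_\sigma).$$

Combine this estimate with (18), (19), and Proposition 3. For small $\sigma$, the left-hand side of (14) is at most $\varepsilon$ times a constant that depends only on $\Omega$ and $M$. Renaming $\varepsilon$ completes the proof. ∎

**Corollary 3 (Arbitrary finite-dimensional dynamics).** *Fix $\mu>0$, and suppose that $\mathbf K$ distinguishes measures. Let $X$ be a compactly supported Lipschitz vector field on $\mathbb R^d$. There is a smooth observable $\Phi:\overline\Omega\to\mathbb R^d$, whose means over a bounded subset of $\mathcal D$ cover $\operatorname{supp}X$, with the following property. For all $M,\varepsilon>0$, there are a smooth static field and $\tau>0$ such that, whenever $q_0\in\mathcal D$ and $\|q_0\|_2\le M$, the statistic $Y(s)=\int\Phi\,q(\tau s)$ stays within $\varepsilon$ of a curve $y$ satisfying*
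$$y(0)=Y(0),\qquad|y'-X(y)|\le\varepsilon\quad\text{for all }s\ge0.$$

*Proof.* Choose a simplex $\Sigma$ whose interior contains $\operatorname{supp}X$, with vertices $y_i$ and barycentric coordinates $\lambda_i$. Choose densities $\zeta_i\in\mathcal D$ with disjoint compact supports, and a smooth $\Phi:\overline\Omega\to\Sigma$ that equals $y_i$ on $\operatorname{supp}\zeta_i$.

For small $\gamma>0$, the map $y\mapsto y+\gamma X(y)$ preserves $\Sigma$. Define
$$F(\pi)=\sum_i\lambda_i\big(Y_\pi+\gamma X(Y_\pi)\big)\zeta_i,\qquad Y_\pi=\int\Phi\,d\pi.$$
By Theorem 3, $Y$ is within $O(\varepsilon)$ of
$$y(s)=e^{-s}Y(0)+\int_0^se^{r-s}\big(Y+\gamma X(Y)\big)(r)\,dr.$$
Thus $y'=\gamma X(y)+O(\varepsilon)$. Rescale time and rename $\varepsilon$. ∎

Attracting equilibria and attracting cycles of $X$ have neighborhoods that trap such approximate solutions. Thus even an arbitrarily weak Gaussian repulsion, combined with a suitable static field, can support any finite number of persistent formations or a permanent collective oscillation.

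## V. Conclusions

We have shown that static, communication-free velocity fields in the plane approximate every continuous equilibrium response on a compact set of environments. Dependence on the noise level can be made arbitrarily fast and robust to bounded disturbances. Dependence on an external field requires a positive time that no control strength can remove. When the robots' interactions determine their distribution, the same construction slowly emulates density feedback.

The proofs use compactness and do not estimate the speed or spatial resolution of the control. Determining the least control cost for a given accuracy is the main open problem. It would also be useful to know how closely static fields can approach the time bound in Corollary 2, and how many robots are needed to reproduce the mean-field behavior in Theorem 3.

## References

[1] C. Sinigaglia, A. Manzoni, F. Braghin, and S. Berman, "Robust optimal density control of robotic swarms," arXiv:2205.12592, 2022.

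[2] K. Elamvazhuthi and S. Berman, "Mean-field models in swarm robotics: A survey," *Bioinspir. Biomim.*, vol. 15, 2020.

[3] U. Eren and B. Açıkmeşe, "Velocity field generation for density control of swarms using heat equation and smoothing kernels," *IFAC-PapersOnLine*, vol. 50, 2017.

[4] T. Zheng, Q. Han, and H. Lin, "Transporting robotic swarms via mean-field feedback control," arXiv:2006.11462, 2020.

[5] K. Elamvazhuthi and S. Berman, "Density stabilization strategies for nonholonomic agents on compact manifolds," arXiv:2308.15755, 2023.

[6] J.-S. Li and N. Khaneja, "Ensemble control of Bloch equations," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[7] A. Agrachev, Y. Baryshnikov, and A. Sarychev, "Ensemble controllability by Lie algebraic methods," *ESAIM Control Optim. Calc. Var.*, vol. 22, 2016.

[8] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, 2002.

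[9] H. Berestycki, F. Hamel, and N. Nadirashvili, "Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena," *Commun. Math. Phys.*, vol. 253, 2005.

[10] P. Constantin, A. Kiselev, L. Ryzhik, and A. Zlatoš, "Diffusion and mixing in fluid flow," *Ann. of Math.*, vol. 168, 2008.

[11] A. Christie, Y. Feng, G. Iyer, and A. Novikov, "Speeding up Langevin dynamics by mixing," arXiv preprint, 2023.

[12] G. Iyer, X. Xu, and A. Zlatoš, "Convection-induced singularity suppression in the Keller–Segel and other non-linear PDEs," *Trans. Amer. Math. Soc.*, vol. 374, 2021.

[13] M. Camar-Eddine and P. Seppecher, "Closure of the set of diffusion functionals with respect to the Mosco-convergence," *Math. Models Methods Appl. Sci.*, vol. 12, 2002.

[14] C. Floyd, A. R. Dinner, A. Murugan, and S. Vaikuntanathan, "Limits on the computational expressivity of non-equilibrium biophysical processes," *Nat. Commun.*, vol. 16, 2025.

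[15] P. Poláčik, "High-dimensional ω-limit sets and chaos in scalar parabolic equations," *J. Differential Equations*, vol. 119, 1995.

[16] J. Droniou and J.-L. Vázquez, "Noncoercive convection–diffusion elliptic problems with Neumann boundary conditions," *Calc. Var. Partial Differential Equations*, vol. 34, 2009.

[17] D. L. Scharfetter and H. K. Gummel, "Large-signal analysis of a silicon Read diode oscillator," *IEEE Trans. Electron Devices*, vol. 16, 1969.

[18] M. W. Hirsch, *Differential Topology*. Springer, 1976.

[19] V. I. Bogachev, M. Röckner, and S. V. Shaposhnikov, "Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations," *J. Funct. Anal.*, vol. 271, 2016.
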